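# Undecidability of Recurrence for the Normalized Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Perceptron learns every finite, linearly separable training set. We ask what remains of this fact when the weights are normalized after each step of a fixed size $\varepsilon$. If the margin exceeds $\gamma^*=\sin(\frac12\arctan\varepsilon)$ and the process is started at an example, the classical argument still gives convergence. We show that under any smaller lower bound on the margin, it is undecidable whether the process reaches the correct states almost surely. This holds for every rational $\varepsilon\in(0,1)$, for training sets with algebraic coordinates in dimension six. It follows that the learning time has no computable bound, and that there is a single separable training set for which the probability of learning from a random initial state is not a computable number.

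**Keywords:** learning processes, recurrence, Perceptron, normalization, undecidability

## 1 Introduction

The first thing one wants to know about a supervised learning process is whether its orbits reach the set of correct states. Mendelson and Nelken (2001) divide this problem in two. One checks a continuity condition, and then one finds the initial states from which the target set is inaccessible. They treat the second step by separate arguments for each learning rule, and they point out that their method gives no estimate of the entry time.

Their first example is the Perceptron with a constant step, normalized to unit length after each update. For the second step they appeal to the Perceptron convergence theorem. That theorem (Novikoff, 1962) concerns the unnormalized rule, in which the growth of the weights acts as a decreasing step size. Normalization removes this effect. We therefore ask: *which separable training sets does the normalized Perceptron learn, and can they be recognized from the data?*

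One part of the answer is essentially known. Tsampouka and Shawe-Taylor (2006) prove convergence of Perceptron-like rules whose step is a sufficiently small constant fraction of the length of the weight vector. For the present rule, an argument of this kind works when the margin exceeds $\gamma^*$. Our main result is that this constant cannot be lowered at all, and that below it no algorithm can tell whether learning succeeds. Thus, even for this rule, there is no general procedure for the second step of the method, and no computable estimate of the entry time.

Undecidability is familiar for piecewise affine maps that may be designed freely (Koiran et al., 1994), including questions about all initial states at once (Blondel et al., 2001). Simulating a machine by such a map is an idea we take from that literature. Among learning rules, Chatziafratis et al. (2019) show that online gradient descent can encode polynomial-space computations, and Welper (2020) traces a Turing machine with bounded tape by gradient descent. In these constructions the dimension grows with the memory. Andrade et al. (2023) obtain Turing completeness for continuous-time replicator dynamics in games. Here there is one neuron with six weights, the step size is prescribed, the examples arrive at random, and they are separable with a margin as close to $\gamma^*$ as we wish.

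The proof has three parts. First, we place finitely many states on two orthogonal circles, as in Lenz's configuration (Erdős, 1960), and choose examples that move the student between them. Second, we observe that a small displacement from these states evolves by a product of orthogonal projections, and we show that such products realize, up to scale, every orientation-preserving linear map in four dimensions. The displacement serves as the memory of a counter machine. Third, we add examples that bring all other states to the target set without disturbing the computation.

## 2 General Theory

Fix a rational $\varepsilon\in(0,1)$, and put
$$\beta=\arctan\varepsilon,\qquad \kappa=\cos\beta,\qquad \gamma^*=\sin(\beta/2).$$
We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

A *training set* is a finite set $V\subset S^{d-1}$. All examples are labelled positive, since a negative example can be replaced by its opposite (only the convention for ties is affected). The set has *margin at least* $\gamma$ with respect to a teacher $t\in S^{d-1}$ if $\langle v,t\rangle\ge\gamma$ for all $v\in V$. Put $\ell(x)=\langle x,t\rangle$.

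An example $v$ is a *mistake* at a state $x\in S^{d-1}$ if $\langle x,v\rangle<0$. The learning rule is
$$T(x,v)=\frac{x+\varepsilon v}{\|x+\varepsilon v\|}\ \text{ if $v$ is a mistake at $x$},\qquad T(x,v)=x\ \text{ otherwise}. \tag{1}$$
Examples are drawn independently and uniformly from $V$. The target set $O$ consists of the states with no mistakes, and $\tau$ is the time of entry into $O$. Since $O$ is absorbing, it is recurrent exactly when $\tau<\infty$ almost surely. A *run* is a sequence of states, each obtained from the preceding one by a mistake.

We begin with the classical side of the threshold.

**Theorem 2.1.** *Suppose that $V$ has margin at least $\sin\alpha$, where $\beta/2<\alpha<\pi/2$, and that $\ell(x_0)\ge0$. Then every run from $x_0$ has at most*
$$1+\frac{\log\big(1-\tan(\beta/2)/\tan\alpha\big)}{\log\kappa}$$
*steps. In particular, $\tau<\infty$ almost surely.*

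**Proof:** Along a run, $\ell(x_{k+1})\ge\kappa(\ell(x_k)+\varepsilon\sin\alpha)$. Hence $\ell(x_k)\ge(1-\kappa^k)\sin\alpha/\tan(\beta/2)$. A mistake at $x_k$ requires $\ell(x_k)<\cos\alpha$. ∎

The condition on $x_0$ holds when $x_0\in V$. Some condition is needed, since $T(-v,v)=-v$.

A *two-counter machine* has two nonnegative integer counters and finitely many instructions. An instruction increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not, or halts. It is undecidable whether such a machine halts from the counters $(0,0)$. There is also a fixed machine for which halting from $(n,0)$ is undecidable (Minsky, 1967).

Our main result is the following.

**Theorem 2.2.** *Let $0<\gamma<\gamma^*$ be rational. Given a two-counter machine $M$, one can compute a training set $V\subset S^5$, with real algebraic coordinates and margin at least $\gamma$, such that:*

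*(a) If $M$ halts from $(0,0)$, then $\sup_{x\in S^5}\mathbb E_x\tau<\infty$.*

*(b) Otherwise, there is a nonempty open subset of $\{\ell>0\}$ from which no run reaches $O$. Moreover, one of the examples, used as an initial state, enters this subset with positive probability.*

We derive it from a general simulation theorem.

**Definition 2.3.** *A* program *is a finite directed graph whose nodes have signs $\pm$, and whose edges join nodes of opposite signs. Each edge $e$ carries a rational $4\times4$ matrix $A_e$ with positive determinant, and a nonzero rational linear functional $g_e$ on $\mathbb R^4$, called its* guard. *At most two edges leave a node, and their guards are linearly independent.*

The intended meaning is that a vector $z$ may cross $e$ when $g_e(z)>0$, and is then replaced by $A_ez$. The Perceptron follows this rule up to scaling, an auxiliary coordinate $f$, and quadratic errors.

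**Theorem 2.4.** *Let a program and rational numbers $0<\gamma<\gamma^*$ and $\theta>0$ be given. One can compute an integer $N$ and the following real algebraic data:*

- *a training set $V\subset S^5$ with margin at least $\gamma$;*
- *distinct unit vectors $p_q$ and linear isomorphisms $L_q:\mathbb R^4\times\mathbb R\to p_q^\perp$, indexed by the nodes;*
- *numbers $w_e>0$, $\lambda_e\in(0,\theta)$ and $\mu_e\in(-\theta,0)$, indexed by the edges;*
- *constants $C\ge1$ and $0<r_0\le1/C$.*

*Say that a state is* at the node $q$ with coordinates $(z,f)$ *if it is a positive multiple of $p_q+L_q(z,f)$ and $|(z,f)|<r_0$. The data have the following properties.*

*(i) Such a state has $\ell>0$. Its mistakes correspond one-to-one to the edges $e:q\to q'$ for which*
$$g_e(z)+w_ef>0. \tag{2}$$
*The mistake corresponding to $e$ begins a run of at most $N$ steps, with exactly one mistake at each intermediate state. This run ends at a positive multiple of $p_{q'}+L_{q'}(z',f')$, where*
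$$\big|\lambda_e^{-1}(z',f')-(A_ez,\mu_ef)\big|\le C\,|(z,f)|^2. \tag{3}$$

*(ii) From every state, some run of at most $N$ steps ends in $O$ or at a node.*

*(iii) For every state $x$ at a node there are unit vectors $x_0\neq x$ and $v_0$ with $T(x_0,v_0)=x$, such that the margin bound, (i) and (ii) also hold for $V\cup\{x_0,v_0\}$. If $x$ is algebraic, algebraic $x_0,v_0$ can be computed.*

The proof is given in the appendix.

## 3 Examples

We now apply Theorem 2.4 to programs built from counter machines. We first check that the errors in (3) never corrupt the counters, and then treat arbitrary initial states.

### 3.1 Counter machines

Put $K=100$. The counters $(n_1,n_2)$ will be represented by $z_1/z_2\approx K^{n_1}$ and $z_3/z_4\approx K^{n_2}$.

For each instruction of $M$, take a *block* of six nodes with signs $+,-,+,-,+,-$. Join them in a row by five edges with the identity matrix and guards $z_1,z_2,z_3,z_4,z_1$. The sixth node executes the instruction.

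- An increment of the first counter is one edge, with guard $z_1$ and matrix $\operatorname{diag}(K,1,1,1)$.
- A test of the first counter has two edges. The zero branch has guard $10z_2-z_1$ and the identity matrix. The other branch has guard $z_1-20z_2$ and matrix $\operatorname{diag}(1/K,1,1,1)$.
- The second counter is treated in the same way, using $z_3,z_4$.
- A halting instruction has no edge.

These edges lead to the first node of the block of the next instruction. Call this program $\mathcal P_0(M)$.

The program $\mathcal P(M)$ has one more node, of sign $-$. The fifth node of every block is joined to it by an edge with the identity matrix. A *reset edge* leads from it to the first node of the initial block, with matrix $I+J$, where $J$ is the matrix of ones. All the new edges have guard $z_1+z_2+z_3+z_4$.

Every matrix used satisfies $|z|/K\le|A_ez|\le K|z|$. If $z$ has positive coordinates, then also $\min_i(A_ez)_i\ge\min_iz_i/K$.

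Apply Theorem 2.4 to either program with $\theta=K^{-4}$. By (3), crossing an edge at least halves $|(z,f)|$, so it leads from a state at a node to another such state. For $z$ with positive coordinates, put
$$m=\min_iz_i,\qquad D=8KC,\qquad \omega=\frac{|f|+D|z|^2}{m}.$$
Fix a rational $\omega_0\in(0,1/4]$ with $w_e\omega_0<1$ for all $e$. Let $U(n_1,n_2)$ be the set of states at the first node of the initial block for which $z$ is positive, $\omega<\omega_0$, and
$$\tfrac13<K^{-n_1}z_1/z_2<3,\qquad \tfrac13<K^{-n_2}z_3/z_4<3 .$$
This set is nonempty, open and semialgebraic.

**Lemma 3.1.** *For $\mathcal P_0(M)$, a state in $U(n_1,n_2)$ has a unique maximal run. It follows the computation of $M$ from $(n_1,n_2)$, and reaches $O$ exactly when that computation halts. For $\mathcal P(M)$, the only additional possibility is to restart the computation from $(0,0)$, which may be done from the fifth node of any block.*

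**Proof:** Suppose that $z$ is positive and $\omega<\omega_0$. Then $|(z,f)|=|z|$, and the error in (3) is at most $\omega m/(8K)$. Hence
$$z'_i=\lambda_e(A_ez)_i(1+\epsilon_i),\qquad|\epsilon_i|\le\omega/8 .$$
In particular, $m'\ge\lambda_em/(2K)$ and $|z'|\le2K\lambda_e|z|$. It follows that
$$\omega'\le\frac{2K}{m}\Big(\theta|f|+C|z|^2+4K^2\theta D|z|^2\Big)\le\frac\omega2 .$$
Along any run, the errors therefore change each counter ratio by a total factor of at most
$$\prod_{j\ge0}\frac{1+2^{-j}\omega_0/8}{1-2^{-j}\omega_0/8}\le \exp(\omega_0)<\frac43 .$$
The matrix $I+J$ takes every positive vector to one whose coordinate ratios lie in $[1/2,2]$. Thus, as long as the intended edges are taken, the two ratios stay within a factor of 4 of $K^{n_1}$ and $K^{n_2}$, where $n_1,n_2$ are the current counters.

For such $z$, every guard has the intended sign and has absolute value at least $m$. Since $|w_ef|<m$, condition (2) selects exactly the intended edges. The lemma follows by induction on the number of edges crossed. ∎

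### 3.2 Recurrence of the correct states

In an arbitrary state, $z$ may have negative coordinates and $f$ may dominate. The first four guards of each block, together with the sign of $\mu_e$, dispose of these cases.

**Lemma 3.2.** *For $\mathcal P(M)$ there is $N'$ such that, from every state, some run of at most $N'$ steps ends in $O\cup U(0,0)$.*

**Proof:** By Theorem 2.4(ii), we may start at a node. We may also assume that the run constructed below does not meet $O$, so that it can always be continued. "Bounded" will mean bounded independently of the initial state.

Choose $0<\varphi\le1$ such that $g_e(z)+w_ef$ has the sign of $f$ for all $e$ whenever $|z|\le\varphi|f|$. Let $\vartheta>0$ be small, with $\vartheta<\min_e|\mu_e|$ and $4K\vartheta\le\varphi$. After a bounded number of edges we have $C|(z,f)|\le\vartheta$. From then on, the error in (3) is at most $\vartheta|(z,f)|$.

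Suppose that $|z|\le\varphi|f|$. The state is not in $O$, so $f>0$, and (3) gives $f'<0$. The state at the next node is not in $O$ either, so $|z'|>\varphi|f'|$. Thus, after at most one more edge, the ratio $\chi=|f|/|z|$ is at most $1/\varphi$.

When $\chi\le1/\varphi$, (3) gives $|z'|\ge\lambda_e|z|/(2K)$ and
$$\chi'\le2K(\theta\chi+\vartheta/\varphi)\le\chi/2+2K\vartheta/\varphi\le1/\varphi .$$
After a bounded number of further edges, $\chi=O(\vartheta)$ holds permanently. Here and below the implied constants depend neither on $\vartheta$ nor on the state.

Continue to the first node of a block and cross its first four edges. Each of them changes $z/|z|$ by $O(\vartheta)$. By (2), at the fifth node we have $z_i\ge-O(\vartheta)|z|$ for every $i$. Hence $\sum_iz_i\ge(1-O(\vartheta))|z|$, and we can go to the extra node and cross the reset edge. The resulting $z$ is positive, its coordinate ratios are at most $2+O(\vartheta)$, and $\omega=O(\vartheta)$. For small $\vartheta$, this state belongs to $U(0,0)$. ∎

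**Proof of Theorem 2.2:** Take the training set for $\mathcal P(M)$. Find a rational point $x\in U(0,0)$, and add the examples $x_0,v_0$ given by Theorem 2.4(iii).

If $M$ halts, Lemmas 3.1 and 3.2 give $N''$ such that every state has a run to $O$ of at most $N''$ steps. In every $N''$ draws, the conditional probability of entering $O$ is then at least $(\#V)^{-N''}$. This proves (a).

If $M$ does not halt, Lemma 3.1 shows that no run from $U(0,0)$ reaches $O$. Since $T(x_0,v_0)\in U(0,0)$, this proves (b). ∎

**Corollary 3.3.** *Let $0<\gamma<\gamma^*$. For algebraic training sets in $S^5$ with margin at least $\gamma$, it is undecidable whether $O$ is recurrent from every initial state. The same holds for recurrence from almost every initial state, and for recurrence from every initial state in $V$.*

### 3.3 The entry time

**Corollary 3.4.** *Among the training sets of Corollary 3.3, consider those with $\sup_x\mathbb E_x\tau<\infty$. No total computable function of the training set bounds $\sup_x\mathbb E_x\tau$ on all of them.*

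**Proof:** Suppose that $H$ is such a function. Given $M$, construct $V$ and $x\in U(0,0)$ as above. If $M$ halts, then $\mathbb E_x\tau\le H(V)$, so some run from $x$ reaches $O$ within $H(V)$ steps. If $M$ does not halt, no run from $x$ reaches $O$. The finitely many runs of at most $H(V)$ steps can be examined in exact algebraic arithmetic. This would decide whether $M$ halts. ∎

### 3.4 A single training set

**Corollary 3.5.** *For every $0<\gamma<\gamma^*$ there is a fixed algebraic training set in $S^5$, with margin at least $\gamma$, such that:*

*(a) It is undecidable whether the process reaches $O$ from a given rational initial state, even among initial states with a unique maximal run.*

*(b) The probability of reaching $O$ from a uniformly distributed initial state is not a computable real number.*

**Proof:** Use $\mathcal P_0(M)$, where halting of $M$ from $(n,0)$ is undecidable. A rational point of $U(n,0)$ can be found by search, so Lemma 3.1 gives (a).

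For a given finite word of examples, the initial states that first enter $O$ at the end of this word form a semialgebraic set. The measure of a semialgebraic subset of the sphere is computable from its description. Summing over words, we can therefore approximate from below both
$$P(\tau<\infty,\ X_0\in U(n,0))\quad\text{and}\quad P(\tau<\infty,\ X_0\notin U(n,0)).$$
If their sum were computable, the first would be computable uniformly in $n$. But it equals the positive, computable measure of $U(n,0)$ if $M$ halts from $(n,0)$, and it is zero otherwise. This would decide the halting problem for $M$. ∎

## 4 Concluding Remarks

For the normalized Perceptron started at an example, a margin bound above $\gamma^*$ guarantees learning, while any bound below $\gamma^*$ leaves learning undecidable. By Corollary 3.5(a), the difficulty does not come from the order of presentation. It is present when only one mistake is available at each step.

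The construction uses exact arithmetic and examples that satisfy algebraic relations. We do not know whether rational examples suffice or whether dimension six is minimal, and we have not treated margin exactly $\gamma^*$. All the results concern finite training sets. They make no assertion about the absolutely continuous input laws also studied by Mendelson and Nelken.

## References

- Andrade GP, Frongillo R, Piliouras G (2023) No-regret learning in games is Turing complete, *ACM Conference on Economics and Computation*
- Basu S, Pollack R, Roy MF (2006) *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer
- Blondel VD, Bournez O, Koiran P, Papadimitriou CH, Tsitsiklis JN (2001) Deciding stability and mortality of piecewise affine dynamical systems, *Theoretical Computer Science*, Vol 255, 687–696
- Chatziafratis V, Roughgarden T, Wang JR (2019) On the computational power of online gradient descent, *Conference on Learning Theory*; arXiv:1807.01280
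- Erdős P (1960) On sets of distances of $n$ points in Euclidean space, *Publ. Math. Inst. Hungar. Acad. Sci.*, Vol 5, 165–169
- Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems, *Theoretical Computer Science*, Vol 132, 113–128
- Mendelson S, Nelken I (2001) Recurrence methods in the analysis of learning processes, *Neural Computation*, Vol 13, 1839–1861
- Minsky ML (1967) *Computation: Finite and Infinite Machines*, Prentice-Hall
- Novikoff ABJ (1962) On convergence proofs on perceptrons, *Symposium on the Mathematical Theory of Automata*, Vol 12, 615–622
- Tarski A (1951) *A Decision Method for Elementary Algebra and Geometry*, University of California Press
- Tsampouka P, Shawe-Taylor J (2006) Constant rate approximate maximum margin algorithms, *European Conference on Machine Learning*
- Welper G (2020) Universality of gradient descent neural network training, arXiv:2007.13664

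## A Appendix

This appendix proves Theorem 2.4. We first construct the data over the real numbers, and deal with computability at the end.

### A.1 Paths on two circles

Write $\gamma=\sin\alpha$. By increasing $\gamma$, we may assume that $\alpha<\beta/2$ is so close to $\beta/2$ that
$$\ell_\infty:=\frac{\gamma}{\tan(\beta/2)}>\cos\beta,\qquad 3\beta-2\alpha<\frac\pi2. \tag{4}$$
Take an orthogonal decomposition $\mathbb R^6=\mathbb Rt\oplus\mathbb Rt'\oplus E_+\oplus E_-$, where $t,t'$ are unit vectors and $E_\pm$ are planes. Put $E=E_+\oplus E_-$. For small $\eta>0$, let
$$c_\pm=ht\pm h't',\qquad h=\sqrt{\tfrac{1+\kappa-\eta^2}2},\qquad h'=\sqrt{\tfrac{1-\kappa-\eta^2}2},$$
and define the circles
$$\Gamma_\pm=\{c_\pm+\eta u:\ u\in E_\pm,\ \|u\|=1\}\subset S^5 .$$
Points on different circles have inner product $\kappa$. We take $\eta$ so small that
$$1-2\eta^2>\kappa^2,\qquad h\tan(\beta/2)>\gamma,\qquad\gamma h>\eta,\qquad h>\cos(\beta-\alpha). \tag{5}$$

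For unit vectors $p,p'$ whose inner product $\kappa'$ is close to $\kappa$, put
$$v(p,p')=\frac{sp'-p}{\varepsilon},\qquad s=\kappa'+\sqrt{\kappa'^2-1+\varepsilon^2}.$$
This is a unit vector, and $p+\varepsilon v(p,p')=sp'$. If $\kappa'=\kappa$, then $s=1/\kappa$ and $v(p,p')=(p'-\kappa p)/\sin\beta$, which is orthogonal to $p$. If $\kappa'<\kappa$, then $s\kappa'<1$, so $v(p,p')$ is a mistake at $p$.

When $p,p'$ lie on different circles, we have
$$\langle v(p,p'),t\rangle>\gamma,\qquad\langle v(p,p'),p''\rangle>0\quad\text{for all }p''\in(\Gamma_+\cup\Gamma_-)\setminus\{p\}. \tag{6}$$
Indeed, the first inner product is $h\tan(\beta/2)$. The second, multiplied by $\sin\beta$, equals $\kappa(1-\langle p,p''\rangle)$ on the circle of $p$, and is at least $1-2\eta^2-\kappa^2$ on the other circle.

Let $\Pi_p$ be the orthogonal projection onto $p^\perp$. Suppose that $v(p,p')$ is a mistake at the state proportional to $p+\delta$, where $\delta\perp p$ is small. The next state is proportional to $p+\delta+\|p+\delta\|(sp'-p)$. It is therefore proportional to $p'+\delta'$, where $\delta'\perp p'$ and
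$$\delta'=s^{-1}\Pi_{p'}\delta+O(\|\delta\|^2). \tag{7}$$

A *path* is a sequence $p_j=c_{\sigma_j}+\eta u_j\in\Gamma_{\sigma_j}$, $0\le j\le L$, with alternating signs. In view of (7), we study the invertible map
$$\Pi=\Pi_{p_L}\cdots\Pi_{p_1}:p_0^\perp\to p_L^\perp .$$
Its transpose is the corresponding map for the reversed path.

For $p\in\Gamma_\sigma$ and $b\in E$, put $S(p,b)=\{p,\ c_{-\sigma}+\eta b\}^\perp$. Orthogonal projection onto $E$ is an isomorphism on this subspace. We denote the image of $\delta$ by $y$.

**Lemma A.1.** *Let $p=c_\sigma+\eta u\in\Gamma_\sigma$, $p'=c_{-\sigma}+\eta u'\in\Gamma_{-\sigma}$ and $a=u'-b$. If $\eta^2\langle u',a\rangle\ne1$, then $\Pi_{p'}$ maps $S(p,b)$ onto $S(p',b')$, where*
$$b'=u+\frac{\kappa a}{1-\eta^2\langle u',a\rangle},\qquad y'=(I-\eta^2u'a^{\mathsf T})\,y. \tag{8}$$

**Proof:** Put $n=c_{-\sigma}+\eta b=p'-\eta a$. For $\delta\in S(p,b)$ we have $\langle p',\delta\rangle=\eta\langle a,y\rangle$, which gives the formula for $y'$. The vector $n'=c_\sigma+\eta b'$ equals $p+\kappa(p'-n)/\langle n,p'\rangle$. Thus
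$$\langle n',\delta\rangle=\frac{\kappa\langle p',\delta\rangle}{\langle n,p'\rangle},\qquad\langle n',p'\rangle=\frac{\kappa}{\langle n,p'\rangle},$$
and $n'$ is orthogonal to $\Pi_{p'}\delta$. ∎

### A.2 Realizing linear maps

Define numbers $k_i$ by $\sum_{i\ge0}k_iX^i=(1-X^2)/(1+\kappa X)$. They decay geometrically, and
$$k_0=1,\qquad k_1<0,\qquad k_2<0,\qquad k_3>0,\qquad\sum_{i\text{ even}}k_i=\sum_{i\text{ odd}}k_i=0. \tag{9}$$
Fix unit vectors $o_\pm\in E_\pm$. For each sign $\sigma$, fix pairwise nonparallel unit vectors $\bar u^\sigma_i\in E_{(-1)^i\sigma}$, $1\le i\le10$. Put
$$p^\sigma=c_\sigma+\eta o_\sigma,\qquad b^\sigma=o_{-\sigma}-\sum_{i=1}^{10}k_{i+1}\big(\bar u_i^\sigma-o_{(-1)^i\sigma}\big),\qquad S^\sigma=S(p^\sigma,b^\sigma).$$
Let $\phi^\sigma$ be the unit vector in the direction of $\Pi_{p^\sigma}(c_{-\sigma}+\eta b^\sigma)$. It spans the orthogonal complement of $S^\sigma$ in $(p^\sigma)^\perp$. For $\delta\in S^\sigma$, give the vector $\delta-f\phi^\sigma$ the coordinates $(y,f)\in E\times\mathbb R$. For a path from $p^\sigma$ to $p^{\sigma'}$, the map $\Pi$ is then a $5\times5$ matrix.

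For $A\in GL^+(E)$, consider the manifold of block diagonal matrices
$$\mathcal M(A)=\{\lambda(A\oplus\mu):\ \lambda>0,\ \mu\ne0\}.$$
We say that the path *realizes* $A$ if two conditions hold:

- $\Pi\in\mathcal M(A)$;
- the map $(u_2,\dots,u_{L-1})\mapsto\Pi$ is transversal to $\mathcal M(A)$ at this path, even when any two of its variables are held fixed.

Each variable ranges over a unit circle. By the implicit function theorem, the second condition allows us to restore the first after any small smooth perturbation.

**Lemma A.2.** *For each $\sigma$ there are two unit vectors $u,\tilde u\in E_{-\sigma}$, called* exits, *such that $b^\sigma-u$ and $b^\sigma-\tilde u$ are linearly independent and the following holds for all small $\eta$. For each $\sigma'$ and either exit, some path from $p^\sigma$ to $p^{\sigma'}$, with $u_1$ equal to that exit, realizes $I$ with $|\mu|<1$ and $\operatorname{sign}\mu=\sigma\sigma'$.*

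**Proof:** *Step 1: the equations.* Run (8) along the path from $b_0=b^\sigma$, writing $a_j=u_j-b_{j-1}$. Let $b^\to=b_L$, and write the product of the matrices $I-\eta^2u_ja_j^{\mathsf T}$ as $I-\eta^2B$. Let $b^\leftarrow$ be the result of running (8) along the reversed path from $b^{\sigma'}$. Put $W=\operatorname{End}(E)/\mathbb RI$ and
$$\Phi_\eta=\big(b^\leftarrow-b^\sigma,\ b^\to-b^{\sigma'},\ [B]\big)\in E\times E\times W.$$
For fixed $L$ and small $\eta>0$, these three quantities are smooth functions of $\Pi$. They vanish exactly when $\Pi^{\mathsf T}S^{\sigma'}=S^\sigma$, $\Pi S^\sigma=S^{\sigma'}$, and $\Pi$ acts on $y$ as a scalar. The scalar is close to 1, so this means $\Pi\in\mathcal M(I)$. At such a zero, surjectivity of the derivative of $\Phi_\eta$ implies transversality.

As a function of the $u_j$, $\Phi_\eta$ extends smoothly to $\eta=0$. We first solve $\Phi_0=0$.

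*Step 2: the limit.* Let $\eta=0$, and put $\Delta_j=u_j-o_{\sigma_j}$ and $d_j=b_j-o_{-\sigma_j}$. Then $\Delta_0=\Delta_L=0$, and (8) becomes $a_j=\Delta_j-d_{j-1}$, $d_j=\Delta_{j-1}+\kappa a_j$. Therefore
$$a_j=\sum_{i=1}^jk_{j-i}\Delta_i-(-\kappa)^{j-1}d_0,\qquad d_L=-\sum_{i=1}^{L-1}k_{i+1}\Delta_{L-i}+(-\kappa)^Ld_0,$$
and
$$B=\sum_{j=1}^L(o_{\sigma_j}+\Delta_j)a_j^{\mathsf T}.$$

Allow $\Delta_j\ne0$ only in the positions $1,\dots,10$, in the positions $L-10,\dots,L-1$, and in a fixed number of *groups* between them. A group consists of five consecutive positions, the first of which has sign $+$. For a group, set
$$Q=\Big[\sum_{i\le j}k_{j-i}\Delta_j\Delta_i^{\mathsf T}\Big]\in W,$$
where $i,j$ range over its positions. Thus $Q$ is a smooth map from a five-dimensional torus to $W$.

Let all the gaps between these sets of positions tend to infinity, keeping their parities. The map $\Phi_0$ is a quadratic polynomial in the remaining variables. Coefficients that couple different sets of positions tend to zero. By (9), so do the coefficients of the terms $o_\pm\Delta_i^{\mathsf T}$ in $B$, unless $i\ge L-10$. Hence $\Phi_0$ converges in $C^1$ to
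$$\Big(-\sum_{i=1}^{10}k_{i+1}(u_i-\bar u_i^\sigma),\ \ -\sum_{i=1}^{10}k_{i+1}(u_{L-i}-\bar u_i^{\sigma'}),\ \ B_{\rm end}+\sum_{\rm groups}Q\Big), \tag{10}$$
where $B_{\rm end}\in W$ depends only on the first ten and last ten variables.

*Step 3: the values of $Q$ lie in no closed half-space bounded by a hyperplane through $0$.* Let $\Lambda$ be a linear functional on $\operatorname{End}(E)$ with $\Lambda(I)=0$ and $\Lambda(Q)\ge0$. Each $\Delta_i$ ranges over a circle through the origin, so its real multiples are dense in its plane.

Taking one nonzero $\Delta_i$ shows that the quadratic form $\Lambda(\Delta\Delta^{\mathsf T})$ is nonnegative on $E_+$ and on $E_-$. The two traces add up to $\Lambda(I)=0$, so the form vanishes on both planes.

Taking two nonzero variables now gives $k_{j-i}\Lambda(\Delta_j\Delta_i^{\mathsf T})\ge0$. The differences $j-i=1$ and $3$ both occur with either order of the planes, and $k_1k_3<0$. So $\Lambda$ vanishes on both off-diagonal blocks. For $j-i=2$, the expression $\Lambda(\Delta_j\Delta_i^{\mathsf T})$ is antisymmetric and has a constant sign, so it vanishes too. Thus $\Lambda=0$.

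*Step 4: solving the equations.* The torus is connected and $Q$ takes the value $0$. By Step 3, the images of the derivatives of $Q$ therefore span $W$. So the sum of some number of independent copies of $Q$ has a regular point, and its values at regular points contain a ball $\Omega$.

Step 3 also shows that finitely many values of $Q$ positively span $W$. Rounding coefficients, we see that every point of $W$ is within a fixed distance of a finite sum of values of $Q$. For large $n\ge3$, the sum of $n$ copies of $\Omega$ is a ball whose radius exceeds this distance. Consequently, every element of $W$ can be written as $\sum Q$ in such a way that each of three disjoint families of groups has a surjective derivative.

Set $u_i=\bar u_i^\sigma$ and $u_{L-i}=\bar u_i^{\sigma'}$ for $1\le i\le10$, and represent $-B_{\rm end}$ in this way. This gives a zero of (10). Hold $u_1$ and any two other variables fixed. At each end of the path, at least two variables remain in each plane, and their tangents span that plane. At least one of the three families of groups is untouched. The derivative of (10) is block triangular, so it is still surjective.

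For sufficiently long gaps, $\Phi_0$ has a zero with the same property. Such zeros exist for all $u_1$ in an arc about $\bar u_1^\sigma$, and for both values of $\sigma'$. As exits, choose two points of this arc that are not collinear with $b^\sigma$. The implicit function theorem now gives the required zeros of $\Phi_\eta$ for all small $\eta$.

Finally, at $\eta=0$ we have $\phi^\sigma=(c_{-\sigma}-\kappa c_\sigma)/\sin\beta$ and $\Pi_{c_{-\sigma}}\phi^\sigma=-\kappa\phi^{-\sigma}$. Hence $\lambda\to1$ and $\mu\to(-\kappa)^L$ as $\eta\to0$. This gives the assertions about $\mu$. ∎

For either exit $u$, the number $\langle c_{-\sigma}+\eta u,\phi^\sigma\rangle$ tends to $\sin\beta$ as $\eta\to0$. From now on, fix $\eta$ so that these numbers are positive and both (5) and Lemma A.2 hold.

**Lemma A.3.** *For each $\sigma$, either exit, every $A\in GL^+(E)$ and every $\theta>0$, some path from $p^\sigma$ to $p^{-\sigma}$ with that exit realizes $A$, with $0<\lambda<\theta$ and $-\theta<\mu<0$.*

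**Proof:** A concatenation of realizing paths realizes the product of their matrices. The variables of the last path already give transversality.

Lemma A.2 gives a loop at $p^{-\sigma}$ realizing $I$ with $0<\mu<1$. It has $\lambda\le1$, since projections do not increase length. By transversality, every matrix near $I$ is realized by a nearby loop, with $\mu>0$. The group $GL^+(E)$ is connected, so $A$ is a product of such matrices.

Start with the path from $p^\sigma$ to $p^{-\sigma}$ given by Lemma A.2, and append loops whose product is $A$. Then append enough copies of the identity loop to make $|\mu|<\theta$.

It remains to see that the identity loop has $\lambda<1$, so that further copies also make $\lambda<\theta$. If $\lambda=1$, every vector of $S^{-\sigma}$ keeps its length along the loop, and so is orthogonal to the point $p_1$ of the loop. But $\langle p_1,\delta\rangle=\eta\langle u_1-b^{-\sigma},y\rangle$, and $u_1\ne b^{-\sigma}$. ∎

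### A.3 Examples that lead to the target set

Let $P\subset\Gamma_+\cup\Gamma_-$ be finite. Call a unit vector $v$ *admissible* if $\langle v,t\rangle\ge\gamma$ and $\langle v,p\rangle>0$ for all $p\in P$. Call a state *exposed* if some admissible vector is a mistake at it. States in the *cap* $\{\ell\ge\cos\alpha\}$ have no mistakes of margin at least $\gamma$. Using (5), fix $\ell_1$ with $\cos(\beta-\alpha)<\ell_1<h$.

**Lemma A.4.** *Let $Z_0$ be a compact set of exposed states. There is a finite set $V_1$ of admissible examples such that:*

*(a) every state in $Z_0\cup\{\ell\le\ell_1\}$ has a mistake in $V_1$;*

*(b) every state with a mistake in $V_1$ has a run to the cap that uses only $V_1$, and the lengths of these runs are bounded.*

**Proof:** Let $\Sigma$ be the set of admissible $v$ with $\langle v,t\rangle=\gamma$. We shall use the following consequence of (5): if a unit vector satisfies $\langle v,t\rangle\ge\gamma$ and $\sigma\langle v,t'\rangle\ge0$, then
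$$\langle v,p\rangle\ge\gamma h-\eta>0\qquad\text{for all }p\in\Gamma_\sigma. \tag{11}$$

*Step 1: an exposed state $x$ with $\ell(x)\ge0$ has mistakes $v\in\Sigma$ with $\langle v,x\rangle$ arbitrarily close to $0$.*

Take an admissible mistake $v$, a sign $\sigma$ with $\sigma\langle v,t'\rangle\ge0$, and a unit vector $u\in E_\sigma$ with $\langle u,x\rangle\le0$. For $s\ge0$, the normalization of $v+su$ is a mistake at $x$ and is positive on $P\cap\Gamma_{-\sigma}$. For some $s$ its $t$-component equals $\gamma$, and then it belongs to $\Sigma$ by (11).

Now shrink its $t'$-component to zero. Keep its components along $t$ and $E_{-\sigma}$ fixed, and enlarge its $E_\sigma$-component to preserve the norm. Its inner products with $\Gamma_{-\sigma}$ do not decrease, so by (11) it stays in $\Sigma$. It arrives at the sphere
$$\{\gamma t+\sqrt{1-\gamma^2}\,u:\ u\in E,\ \|u\|=1\}.$$
This sphere is connected, lies in $\Sigma$, and contains a vector that is not a mistake at $x$. The intermediate value theorem proves the claim.

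*Step 2: steps towards the teacher.* For $0\le\ell=\ell(x)\le\ell_1$, put
$$v_x=\frac{t-\ell x}{\sqrt{1-\ell^2}}.$$
This vector is orthogonal to $x$ and is positive on $P$, since $\ell<h$. Its $t$-component is $\sqrt{1-\ell^2}>\gamma$. A small tilt towards $-x$ makes it an admissible mistake, so $x$ is exposed.

The increasing affine contraction $F(\ell)=\kappa(\ell+\varepsilon\gamma)$ has the fixed point $\ell_\infty<\cos\alpha$, and $F(\cos\alpha)=\cos(\beta-\alpha)$. By (4), there is a compact interval $Y\subset(\cos\beta,\cos(\beta-\alpha))$ with $\ell_\infty$ in its interior.

If $\ell(x)\in Y$, turning $x$ towards $t$ through the angle $\beta$ puts it in the interior of the cap. A sufficiently small tilt of $v_x$ therefore takes a whole neighborhood of $x$ into the cap in one step. Its $t$-component exceeds $\sqrt{1-\ell_1^2}$, so it is a mistake only where $\ell<\ell_1$. By compactness, a finite set $W_1$ of these examples serves all $x$ with $\ell(x)\in Y$.

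*Step 3: shallow mistakes.* Call $v\in\Sigma$ a *shallow* mistake at $x$ if $-\zeta<\langle v,x\rangle<0$. If $\ell(x)\ge0$, such a mistake gives
$$F(\ell(x))\le\ell(T(x,v))\le F(\ell(x))+O(\zeta).$$
Since $\ell(x)<\cos\alpha$, we can fix $\zeta>0$ so small that every such step ends in $\{0\le\ell\le\ell_1\}$, and a fixed number of consecutive such steps brings $\ell$ into $Y$.

Let $Z$ consist of the states with $\ell\ge0$ that belong to $Z_0$, or satisfy $\ell\le\ell_1$, or satisfy $\inf_{v\in\Sigma}\langle v,x\rangle\le-\zeta$. This is a compact set of exposed states. By Step 1, some finite $W_2\subset\Sigma$ contains a shallow mistake at every state of $Z$. Put $V_1=W_1\cup W_2\cup\{t\}$. Then (a) holds.

Suppose that $\ell(x)\ge0$ and that $x$ has a mistake in $V_1$. Either this is a shallow mistake in $W_2$, or $x\in Z$. In both cases $x$ has a shallow mistake in $W_2$, and that mistake leads into $Z$. Repeating shallow mistakes and then using $W_1$, we reach the cap in a bounded number of steps.

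Suppose finally that $\ell(x)<0$, and let $\rho$ be the angle between $x$ and $t$. If $x\ne-t$, the mistake $t$ gives
$$\cot\rho'=\frac{\cos\rho+\varepsilon}{\sin\rho}\in[\cot\rho+\varepsilon,\ \varepsilon].$$
Repeating it leads to $0\le\ell\le\sin\beta<\ell_1$, and hence into $Z$. The number of steps is bounded outside any neighborhood of $-t$. A fixed member of $W_2$ moves a small neighborhood of $-t$ away from $-t$, keeping $\ell<0$. This proves (b). ∎

### A.4 Proof of Theorem 2.4

*The paths.* At a node $q$ of sign $\sigma$, assign different exits $u_e$ to the outgoing edges. By linear independence, there is an isomorphism $G_q:\mathbb R^4\to E$ with
$$\eta\langle b^\sigma-u_e,G_qz\rangle=g_e(z)$$
for these edges. At most two functionals are prescribed, so all the $G_q$ can be given the same orientation. Put $p_q=p^\sigma$, and let $L_q(z,f)$ be the vector with coordinates $(G_qz,f)$.

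For each edge $e:q\to q'$, take from Lemma A.3 a path with exit $u_e$ that realizes $G_{q'}A_eG_q^{-1}$. Its product of projections and its point $p_1$ satisfy
$$L_{q'}^{-1}\,\Pi\,L_q=\lambda(A_e\oplus\mu),\qquad 0<\lambda<\theta,\quad-\theta<\mu<0, \tag{12}$$
$$-\langle p_1,L_q(z,f)\rangle=g_e(z)+w_ef,\qquad w_e=\langle p_1,\phi^\sigma\rangle>0. \tag{13}$$
Call the points $p_2,\dots,p_{L-1}$ of each path *movable*. We make three small perturbations. After each one, we restore (12) by adjusting the movable points, which transversality permits.

First, for each node $q$, rotate both planes $E_\pm$ through a small angle depending on $q$. Apply this rotation to $p_q$, to $L_q$, and to the points $p_1$ of the paths leaving $q$. This preserves (13), with the same $w_e$. For generic angles, all these points become distinct.

Second, if a movable point coincides with another point of the construction, separate the two slightly and hold both fixed while restoring (12). This is possible because transversality survives the loss of any two variables. Small changes create no new coincidences. After finitely many repetitions, all the points are distinct, except that paths meet at their nodes. Call the resulting set $P^0$.

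Third, for small $\xi\ge0$, replace the center $c_\sigma$ of every movable point by its rotation through the angle $\xi$ away from $t$, in the plane of $t,t'$. Restoring (12) gives a set $P^\xi$ depending continuously on $\xi$. The first two points of each path still have inner product $\kappa$. For $\xi>0$, all other consecutive pairs have inner product less than $\kappa$.

*The examples.* Let $V_0^\xi$ consist of the vectors $v(p,p')$ for consecutive points $p,p'$ of the paths. We say that $v(p,p')$ is *attached* to $p$. Let $U^\xi$ be the set of states proportional to $p+\delta$ with $p\in P^\xi$, $\delta\perp p$ and $\|\delta\|<r$.

By (6) and (7), we can fix $r>0$ so that the following holds for all small $\xi$. At such a state, only examples attached to $p$ can be mistakes in $V_0^\xi$, and a mistake gives
$$\|\delta'\|\le\tfrac12(1+\kappa)\|\delta\|. \tag{14}$$

Let $Z_0$ be the compact set of states $x\notin U^0$ with $\langle v,x\rangle\le0$ for some $v\in V_0^0$. These states are exposed with respect to $P^0$. Indeed, if $v$ is attached to $p$, then $x\ne p$, and by (6) the normalization of $v+s(p-x)$ is an admissible mistake at $x$ for small $s>0$.

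Let $V_1$ be given by Lemma A.4. Fix $\xi>0$ so small that:

- the members of $V_0^\xi$ have margin at least $\gamma$;
- the members of $V_1$ are strictly positive on $P^\xi$;
- every state outside $U^\xi$ with a mistake in $V_0^\xi$ also has a mistake in $V_1$.

The last condition holds for small $\xi$, since otherwise a limit of counterexamples would be a state of $Z_0$ with no mistake in $V_1$. Put $V=V_0^\xi\cup V_1$.

*Property (i).* Sufficiently near $P^\xi$, no member of $V_1$ is a mistake. In particular, $\ell>\ell_1>0$ there. Near a point of $P^\xi$ other than a node, the one attached example is always a mistake, because the corresponding inner product is less than $\kappa$.

At a node, the example $(p_1-\kappa p_q)/\sin\beta$ is a mistake exactly when $\langle p_1,\delta\rangle<0$. By (13), this is condition (2). Composing (7) along a path and using (12) gives (3), with $\mu_e=\mu$ and $\lambda_e=\lambda\prod s^{-1}<\theta$, once $C$ is large and $r_0$ is small.

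*Property (ii).* A state with a mistake in $V_1$ has a run of bounded length to the cap, which is contained in $O$. Every other state outside $O$ lies in $U^\xi$. A mistake there advances one position along a path and contracts $\delta$ as in (14). After a bounded number of steps, the run has reached $O$, or a state with a mistake in $V_1$, or a node with $|(z,f)|<r_0$.

*Property (iii).* Put $\rho_1=\arccos\ell_1$, so that $\alpha<\rho_1<\beta-\alpha$. A state $x$ at a node makes an angle less than $\rho_1$ with $t$. On a great circle through $t$ and $x$, choose $x_0$ beyond $x$ by an angle slightly greater than $\beta$. Put $v_0=v(x_0,x)$. Then $T(x_0,v_0)=x$.

By (4), the angle between $x_0$ and $t$ lies in $(\rho_1,\pi/2-\rho_1)$. Also, $v_0$ can be made as close as we wish to the unit tangent at $x_0$ pointing towards $t$. Both new examples therefore have $t$-component greater than $\sin\rho_1>\gamma$, so neither is a mistake where $\ell\ge\ell_1$. All correct states, and all states occurring in (i), lie in that region. Hence (i) and (ii) are preserved.

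*Computability.* Take $t$ to be the first coordinate vector. Fix $N$, the size of $V$, and the lengths of the runs in (i). The conditions on the data, including (i), (ii) and the existence statement in (iii), then form a first-order formula over the reals with rational coefficients.

Such a formula can be decided, and a real algebraic solution can be computed whenever a real solution exists (Tarski, 1951; Basu et al., 2006). We have shown that a solution exists for some choice of the integers, so a search over these choices terminates. The same procedure computes $x_0$ and $v_0$ from an algebraic $x$. ∎
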